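\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\integers}{\mathbb{Z}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fop}{\mathrm{F}}
\newcommand{\Fhat}{\widehat{\mathrm{F}}_n}
\newcommand{\Pop}{\mathrm{P}}
\newcommand{\Eop}{\mathrm{E}}
\newcommand{\Hop}{\mathrm{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\wt}[1]{\langle #1 \rangle}

\begin{document}

\title{Operator Learning for the Schr\"{o}dinger Equation:\\ Matching Error Bounds from One Identity}
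\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of estimating a Schr\"{o}dinger evolution operator from the responses of an inexact solver to Fourier modes. Patel, Subedi, and Tewari proved matching upper and lower bounds on the error of a linear estimator, uniformly over a Sobolev ball, by two separate arguments. We derive both bounds from one application of Parseval's identity, which gives the worst error in any fixed output direction as a sum of non-negative terms. Bounding the terms proves the upper bound. Discarding terms proves the lower bound, without choosing a Hamiltonian or designing a hard test function. The shorter argument also gives the exact worst-case error and shows that the lower bound holds for every Hamiltonian. Finally, we recover the time generalization bounds without Bourgain's theorem or Gr\"{o}nwall's inequality, and with linear growth in the number of steps.
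\end{abstract}

\section{Introduction}

When the Schr\"{o}dinger equation has to be solved for many initial waves, it is attractive to run a numerical solver a limited number of times and build a surrogate from its outputs. Such a surrogate makes two kinds of error: it has seen only finitely many inputs, and its labels are inexact. A useful guarantee has to quantify both.

\citet{pst} gave such a guarantee for the estimator that queries at most $n$ Fourier modes on the $d$-dimensional torus and extends the answers linearly. Their main result concerns an $\varepsilon$-accurate solver and initial waves of Sobolev smoothness $s$. It bounds the error by $\varepsilon\gamma_n+3^sn^{-s/d}$ times the Sobolev norm of the wave, where the growth of $\gamma_n$ depends on the sign of $2s-d$ (their Theorem 3), and shows that this rate is attained (their Theorem 4).

Their proofs follow an \emph{input} wave through the estimator. For the upper bound, the error is split into bias and variance, each part receives its own weighted estimate, and a lattice sum is evaluated shell by shell. For the lower bound, which is the longer argument, the free propagator is diagonalized and a test function is assembled from three groups of coefficients. Its two norms and its error are then computed, and a second shell count gives the rate.

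In this work, we fix an \emph{output} direction instead. The component of the error in that direction is a linear functional on a Hilbert space, so its norm can be read off from its values on an orthonormal basis. The maximization over input waves is therefore carried out exactly in the first step, and the resulting identity serves for both bounds. We obtain the following.

\begin{itemize}
\item[(i)] \textbf{(Upper Bound)} We prove the upper bound with the same $\gamma_n$ and the same constant $3^s$ by applying Bessel's inequality to the identity. Listing the frequencies by size replaces the shell count.

\item[(ii)] \textbf{(Lower Bound)} We prove the lower bound by evaluating the identity in two directions. This is where most of the saving lies. The argument applies to every Hamiltonian and identifies the best possible constant in the upper bound for every $n$, $s$, $d$, and $\varepsilon$.

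\item[(iii)] \textbf{(Time Generalization)} We recover the multi-step bounds from the fact that a time-independent Hamiltonian commutes with its own flow. The quadratic and exponential factors in \citet[Corollary 8]{pst} both become linear.
\end{itemize}

The complete proof of the main result occupies Appendices \ref{appdx:identity}--\ref{appdx:lower} and uses only basic facts about Hilbert spaces. Appendices \ref{appdx:time} and \ref{appdx:potential} are needed only for (iii).

\subsection{Related Works}

The closest work is that of \citet{pst}, which contains the only earlier proof of these bounds that we know of. The setting, the rates, and the reduction of many steps to one step are theirs. We also keep two ideas from their lower bound: a solver that makes the same error on every query, and the use of the constant mode to normalize a wave function. We do not invoke any of their results. The estimator goes back to \citet{subedi}, who bounded its mean squared error on random inputs. Linear operators have also been learned from random noisy samples, for instance by \citet{dehoop} and, in Sobolev operator norms, by \citet{chen}. That observation model differs from the one considered here.

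Our tools are classical. Computing a worst-case error as the norm of a functional is a basic device of optimal recovery \citep{golomb}, and \citet{magaril} solved related problems of recovering a function from inexact Fourier coefficients. Rearranging Fourier weights is the usual route to approximation numbers of Sobolev embeddings; see \citet{cobos}. For time generalization, \citet{pst} use the growth estimates of \citet{bourgain} and \citet{delort}, which are designed for time-dependent potentials. We use the folklore observation that powers of a time-independent Hamiltonian define conserved norms equivalent to Sobolev norms. We verify it for rough potentials by the Kato--Rellich argument \citep[Section X.2]{reed} and a standard product estimate \citep{behzadan}, both of which we write out.

\section{Preliminaries}

Fix $d\in\naturals$ and $s>0$, and let $\torus^d=\mathbb{R}^d/\integers^d$. The symbols $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ refer to $L^2=L^2(\torus^d)$, with the inner product linear in its first argument. For $k\in\integers^d$, put $\varphi_k(x):=e^{2\pi \mathrm{i} k\cdot x}$ and $\wt{k}:=(1+|k|_2^2)^{1/2}$. The Sobolev space $\Hcal^s$ consists of the $f\in L^2$ for which
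\[
\norm{f}_{\Hcal^s}^2:=\sum_{k\in\integers^d}\wt{k}^{2s}\,|\inner{f}{\varphi_k}|^2<\infty .
\]
It is a Hilbert space with orthonormal basis $\{\wt{k}^{-s}\varphi_k\}_{k\in\integers^d}$. A \emph{wave function} is an element $\psi\in L^2$ with $\norm{\psi}=1$. The constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $s$ and $d$.

\subsection{Problem Formulation and Goal}

Consider the equation $\mathrm{i}\hbar\,\partial_t\psi=\Hop(t)\psi$, where $\Hop(t)=-\frac{\hbar^2}{2m}\Delta+V_t$ and the potential is real. Let $\Fop$ be the operator that carries the state at time $0$ to the state at a fixed time $T>0$. Until Section \ref{sec:time}, the only property of $\Fop$ that we use is that it is a unitary operator on $L^2$. The learner can call a solver $\Pop:L^2\to L^2$, not necessarily linear, at most $n$ times. The goal is to control the $L^2$ error of the resulting surrogate uniformly over a ball of $\Hcal^s$.

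\section{Data Collection Strategy and Estimator}

We first recall the estimator of \citet{pst}, and then state the identity on which our analysis rests.

\subsection{Estimator}

Let $n\geq3^d$ and $K_n:=(n^{1/d}-1)/2$. The queried frequencies form the cube
\[
Q:=\{k\in\integers^d:|k|_\infty\leq K_n\}=\{k\in\integers^d:(2|k|_\infty+1)^d\leq n\},
\]
which has $N:=(2\lfloor K_n\rfloor+1)^d\leq n$ elements. The estimator is
\begin{equation}\label{eq:estimator}
\Fhat(\psi):=\sum_{k\in Q}\inner{\psi}{\varphi_k}\,\Pop(\varphi_k).
\end{equation}
We write $\Eop:=\Fhat-\Fop$ for its error, which is a bounded linear operator on $L^2$, and $\delta_k:=\Pop(\varphi_k)-\Fop\varphi_k$ for the errors of the solver. The vector $\ell:=(\lfloor K_n\rfloor+1,0,\ldots,0)$ is a shortest frequency outside $Q$. Two numbers will govern the analysis:
\[
\gamma_n:=\Big(\sum_{k\in Q}\wt{k}^{-2s}\Big)^{1/2},
\qquad
\tau_n:=\wt{\ell}^{-s}=\max_{k\notin Q}\,\wt{k}^{-s}.
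\]

\subsection{On the Error in a Fixed Direction}

The following proposition is Parseval's identity in $\Hcal^s$ (see Appendix \ref{appdx:identity}).

\begin{proposition}\label{prop:identity}
For every solver and every $v\in L^2$,
\begin{equation}\label{eq:identity}
S(v):=\max_{\norm{g}_{\Hcal^s}\leq1}|\inner{\Eop g}{v}|^2
=\sum_{k\in Q}\wt{k}^{-2s}\,|\inner{\delta_k}{v}|^2+\sum_{k\notin Q}\wt{k}^{-2s}\,|\inner{\Fop\varphi_k}{v}|^2 .
\end{equation}
\end{proposition}

The input wave does not appear on the right side of \eqref{eq:identity}, and there are no cross terms. The sum is therefore as easy to bound from below as from above.

\section{Error Analysis and Convergence Rates}

We work under the same accuracy condition as \citet{pst}.

\begin{assumption}\label{assumption}
The solver is $\varepsilon$-accurate on Fourier modes: $\norm{\delta_k}\leq\varepsilon$ for all $k\in\integers^d$.
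\end{assumption}

\noindent The three regimes in the bounds are those of a $p$-series. By the integral test,
\begin{equation}\label{eq:rho}
\Big(\sum_{j=1}^n j^{-2s/d}\Big)^{1/2}\asymp\rho_n:=
\begin{cases}
1, & \text{if } 2s>d,\\
\sqrt{\log n}, & \text{if } 2s=d,\\
n^{\frac12-\frac sd}, & \text{if } 2s<d.
\end{cases}
\end{equation}

\subsection{Upper Bounds}

\begin{theorem}[Upper Bound]\label{thm:upper}
If Assumption \ref{assumption} holds, then every $\psi\in\Hcal^s$ satisfies
\begin{equation}\label{eq:upper}
\norm{\Fhat(\psi)-\Fop(\psi)}
\leq\norm{\psi}_{\Hcal^s}\sqrt{\varepsilon^2\gamma_n^2+\tau_n^2}
\leq\norm{\psi}_{\Hcal^s}\big(\varepsilon\gamma_n+3^sn^{-s/d}\big).
\end{equation}
Moreover, $\gamma_n\lesssim\rho_n$.
\end{theorem}

The outer inequality, together with the bound on $\gamma_n$, is Theorem 3 of \citet{pst}. The proof, given in Appendix \ref{appdx:upper}, observes that for a unit vector $v$ the two sums in \eqref{eq:identity} are at most $\varepsilon^2\gamma_n^2$ and $\tau_n^2$. It applies equally to any bounded linear $\Fop$, with $\tau_n$ multiplied by the operator norm of $\Fop$, because $\sum_k|\inner{\Fop\varphi_k}{v}|^2=\norm{\Fop^*v}^2$.

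\subsection{Lower Bounds}

An exact solver satisfies Assumption \ref{assumption} for every $\varepsilon$. A lower bound involving $\varepsilon$ is thus a statement about an unfavorable solver, and this is the sense in which \citet{pst} prove theirs. The next result shows that any solver with a constant error of size $\varepsilon$ is unfavorable, whatever the Hamiltonian.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Fop$ be any unitary operator on $L^2$, let $\norm{u}=1$, and consider the $\varepsilon$-accurate solver $\Pop(f):=\Fop f+\varepsilon u$. For every $n\geq3^d$, there is a wave function $\psi$ with $\norm{\psi}_{\Hcal^s}\leq\sqrt2$ and
\[
\norm{\Fhat(\psi)-\Fop(\psi)}\geq\max\{\varepsilon\gamma_n,\tau_n\}\gtrsim\varepsilon\rho_n+n^{-s/d}.
\]
Moreover, if $u=\Fop\varphi_\ell$, then the first inequality in \eqref{eq:upper} is an equality for some wave function.
\end{theorem}

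Taking the free Hamiltonian and $u=\varphi_0$ gives Theorem 4 of \citet{pst}, with the same solver. The last assertion shows that $\sqrt{\varepsilon^2\gamma_n^2+\tau_n^2}$ is exactly the worst error of the estimator over all $\varepsilon$-accurate solvers and the unit ball of $\Hcal^s$.

The proof, given in Appendix \ref{appdx:lower}, evaluates \eqref{eq:identity} at $v=u$ and at $v=\Fop\varphi_\ell$. The constraint $\norm{\psi}=1$ is handled by convexity, since every point of the unit ball of $\Hcal^s$ is the midpoint of two wave functions of Sobolev norm at most $\sqrt2$.

\subsection{On Solvers with Uncorrelated Errors}

Theorem 6 of \citet{pst} concerns random errors with $\mathbb{E}\norm{\delta_k}^2\leq\varepsilon^2$ and $\mathbb{E}\inner{\delta_k}{\delta_{k'}}=0$ for $k\neq k'$. It states that the expected supremum of the error over $\norm{\psi}_{\Hcal^s}\leq c$ is at most $\varepsilon+3^sc\,n^{-s/d}$. We do not reprove this statement, because \eqref{eq:identity} shows that it needs a correction.

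Take $\delta_k=\varepsilon\xi_ku$ with $\varepsilon>0$, $\norm{u}=1$, and independent uniform signs $\xi_k$. These errors meet both conditions, but the signs do not change \eqref{eq:identity}. For every realization, the proof of Theorem \ref{thm:lower} thus gives a wave function with $\norm{\psi}_{\Hcal^s}\leq\sqrt2$ and error at least $\varepsilon\gamma_n$, which is unbounded in $n$ when $2s\leq d$. The original argument bounds the expected error of each fixed wave function, so it remains valid with the supremum over wave functions placed outside the expectation.

\section{Time Generalization}\label{sec:time}

Suppose now that $\Hop=-\frac{\hbar^2}{2m}\Delta+V$ does not depend on time, so that $\Fop^q=e^{-\mathrm{i}qT\Hop/\hbar}$ is the evolution up to time $qT$. Iterating Theorem \ref{thm:upper} gives Theorem 7 of \citet{pst}. Their deduction is already short, and we include it in Appendix \ref{appdx:time} for completeness.

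\begin{theorem}\label{thm:time}
Let $\Pop$ satisfy Assumption \ref{assumption} and preserve inner products. For all $\psi\in\Hcal^s$ and $q\in\naturals$,
\[
\norm{\Fhat^q(\psi)-\Fop^q(\psi)}\leq\big(\varepsilon\gamma_n+3^sn^{-s/d}\big)\sum_{j=0}^{q-1}\norm{\Fop^j\psi}_{\Hcal^s}.
\]
\end{theorem}

It remains to bound the Sobolev norms on the right. \citet[Corollary 8]{pst} treat constant, smooth, and finitely smooth potentials by three different arguments. They obtain linear, quadratic, and exponential growth in $q$, respectively, and ask whether the last can be improved. One argument gives linear growth in all three cases.

\begin{corollary}\label{cor:potential}
In the setting of Theorem \ref{thm:time}, let $V\in\Hcal^r$ be real, with $r\geq\max\{s,d/2\}$. There is a constant $C\geq1$, depending only on $s$, $r$, $d$, $\hbar^2/m$, and $\norm{V}_{\Hcal^r}$, such that
\[
\norm{\Fhat^q(\psi)-\Fop^q(\psi)}\leq\norm{\psi}_{\Hcal^s}\big(\varepsilon\gamma_n+3^sn^{-s/d}\big)\big(1+C(q-1)\big).
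\]
If $V$ is constant, one can take $C=1$.
\end{corollary}

For smooth $V$, the last factor is at most the earlier factor $c\,q(1+T(q-1))$ with $c=C$. For nonzero $V\in\Hcal^r$, it is at most the earlier factor $\sum_{j<q}e^{c\norm{V}_{\Hcal^r}jT}$ once $c$ is chosen, depending on $V$ and $T$, so that $e^{c\norm{V}_{\Hcal^r}T}\geq C$. The proof is in Appendix \ref{appdx:potential}.

\section{Discussion}

The upper and lower bounds for the estimator \eqref{eq:estimator} are two readings of the identity \eqref{eq:identity}. The geometry of the torus enters only through the sizes of $\gamma_n$ and $\tau_n$, and the identity holds in the same form for any orthonormal basis with weights at least one. Like the original lower bound, Theorem \ref{thm:lower} concerns this particular estimator. It does not address minimax optimality over all query strategies.

\appendix

\section{Proof of Proposition \ref{prop:identity}}\label{appdx:identity}

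\begin{proof}
By the Riesz representation and Parseval's identity, a bounded linear functional $L$ on a Hilbert space with orthonormal basis $\{e_k\}$ attains its norm, and $\norm{L}_{\mathrm{op}}^2=\sum_k|L(e_k)|^2$. Apply this on $\Hcal^s$ with $L(g)=\inner{\Eop g}{v}$ and $e_k=\wt{k}^{-s}\varphi_k$. Since $\Eop\varphi_k=\delta_k$ for $k\in Q$ and $\Eop\varphi_k=-\Fop\varphi_k$ for $k\notin Q$, the result is \eqref{eq:identity}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{appdx:upper}

\begin{proof}
Let $\norm{v}=1$. Then $|\inner{\delta_k}{v}|\leq\varepsilon$, and $\sum_k|\inner{\Fop\varphi_k}{v}|^2\leq1$ because the $\Fop\varphi_k$ are orthonormal. Hence \eqref{eq:identity} gives
\[
S(v)\leq\varepsilon^2\gamma_n^2+\tau_n^2 .
\]
Taking $v$ parallel to $\Eop\psi$ proves the first inequality in \eqref{eq:upper}.

For the rates, list $Q$ as $k_1,\ldots,k_N$ in order of non-decreasing $|k|_\infty$. The first $j$ entries lie in the cube $\{k:|k|_\infty\leq|k_j|_\infty\}$, and $\ell\notin Q$, so
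\[
j\leq(2|k_j|_\infty+1)^d\leq(3\wt{k_j})^d,
\qquad
n<(2|\ell|_\infty+1)^d\leq(3\wt{\ell})^d .
\]
Thus $\gamma_n^2\leq9^s\sum_{j\leq n}j^{-2s/d}\lesssim\rho_n^2$ and $\tau_n\leq3^sn^{-s/d}$, which gives the remaining claims.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{appdx:lower}

\begin{proof}
\textbf{Two Directions.} Here $\delta_k=\varepsilon u$ for all $k$. Discarding terms in \eqref{eq:identity} gives
\[
S(u)\geq\varepsilon^2\gamma_n^2,\qquad S(\Fop\varphi_\ell)\geq\tau_n^2 .
\]
So some $g$ with $\norm{g}_{\Hcal^s}\leq1$ has $\norm{\Eop g}\geq\max\{\varepsilon\gamma_n,\tau_n\}$. If $u=\Fop\varphi_\ell$, then $S(u)=\varepsilon^2\gamma_n^2+\tau_n^2$, and a maximizer rescaled to unit $L^2$ norm proves the last assertion of the theorem.

\medskip\noindent\textbf{Passing to a Wave Function.} Multiply $g$ by a phase so that $\inner{g}{\varphi_0}$ has zero real part, and set $\psi_\pm:=g\pm t\varphi_0$ with $t:=(1-\norm{g}^2)^{1/2}\in[0,1]$. This adds $t^2$ to both squared norms, so $\norm{\psi_\pm}=1$ and $\norm{\psi_\pm}_{\Hcal^s}^2\leq2$. Since $\Eop g$ is the average of $\Eop\psi_+$ and $\Eop\psi_-$, one of these has norm at least $\norm{\Eop g}$.

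\medskip\noindent\textbf{Rates.} In the list of Appendix \ref{appdx:upper}, all points of $\{0,\ldots,|k_j|_\infty-1\}^d$ precede $k_j$. Hence $|k_j|_\infty^d\leq j$, and so $\wt{k_j}^2\leq(d+1)j^{2/d}$. Since $N\leq n<(2\lfloor K_n\rfloor+3)^d\leq3^dN$, we get from \eqref{eq:rho} that
\[
\gamma_n^2\geq(d+1)^{-s}\sum_{j\leq N}j^{-2s/d}\gtrsim\rho_n^2 .
\]
Finally, $\wt{\ell}\leq K_n+2\leq n^{1/d}$ because $n\geq3^d$. Thus $\tau_n\geq n^{-s/d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{appdx:time}

\begin{proof}
The vectors $\Pop(\varphi_k)$ are orthonormal, so $\norm{\Fhat f}\leq\norm{f}$ for all $f\in L^2$. The errors $z_j:=\Fhat^j\psi-\Fop^j\psi$ satisfy $z_0=0$ and $z_{j+1}=\Fhat z_j+\Eop\Fop^j\psi$. Therefore $\norm{z_q}\leq\sum_{j<q}\norm{\Eop\Fop^j\psi}$, and Theorem \ref{thm:upper} bounds each term. If some $\Fop^j\psi$ lies outside $\Hcal^s$, the claimed bound is infinite and there is nothing to prove.
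\end{proof}

\section{Proof of Corollary \ref{cor:potential}}\label{appdx:potential}

We use the following case of the Stein--Weiss interpolation theorem for weighted $\ell^2$ spaces \citep[Theorem 5.4.1]{bergh}. If a linear operator has norm at most $1$ on $L^2=\Hcal^0$ and at most $C\geq1$ on $\Hcal^{s'}$, then it has norm at most $C$ on $\Hcal^s$ for $0\leq s\leq s'$.

\begin{proof}
By Theorem \ref{thm:time}, it suffices to show that $\norm{\Fop^j\psi}_{\Hcal^s}\leq C\norm{\psi}_{\Hcal^s}$ for all $j\geq1$. If $V$ is constant, then $\Fop$ multiplies each $\varphi_k$ by a phase, and $C=1$ works.

\medskip\noindent\textbf{The Potential Costs at Most One Derivative.} Let $0\leq\sigma\leq r$. For $k,p\in\integers^d$, put $a=\wt{p}$ and $b=\wt{k-p}$. Since $\wt{k}\leq2\max\{a,b\}$, checking the cases $a\geq b$ and $a\leq b$ gives
\[
\wt{k}^{\sigma}a^{-r}b^{-\sigma-1}\leq2^r\min\{a,b\}^{-r-1}.
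\]
The squares of the right side sum over $p$ to at most $C_0^2:=2\cdot4^r\sum_p\wt{p}^{-2r-2}$, which is finite because $2r+2>d$. Write Fourier coefficients as subscripts, so that $(Vf)_k=\sum_pV_pf_{k-p}$. By Cauchy--Schwarz,
\[
\wt{k}^{2\sigma}|(Vf)_k|^2\leq C_0^2\sum_p\wt{p}^{2r}|V_p|^2\,\wt{k-p}^{2\sigma+2}|f_{k-p}|^2 .
\]
Summing over $k$ yields $\norm{Vf}_{\Hcal^\sigma}\leq C_0\norm{V}_{\Hcal^r}\norm{f}_{\Hcal^{\sigma+1}}$.

\medskip\noindent\textbf{The Resolvent Gains Two Derivatives.} For $\lambda>0$, the operator $A:=\lambda-\frac{\hbar^2}{2m}\Delta$ multiplies $\varphi_k$ by $\lambda+\kappa|k|_2^2$, where $\kappa:=2\pi^2\hbar^2/m$. It is an isomorphism from $\Hcal^{\sigma+2}$ onto $\Hcal^\sigma$, and
\[
\norm{A^{-1}}_{\Hcal^\sigma\to\Hcal^{\sigma+1}}=\sup_k\frac{\wt{k}}{\lambda+\kappa|k|_2^2}\leq\frac1\lambda+\frac1{2\sqrt{\kappa\lambda}} .
\]
Fix $\lambda$ so large that $VA^{-1}$ has norm at most $1/2$ on $\Hcal^\sigma$ for every $\sigma\in[0,r]$. By the Neumann series, $\Hop+\lambda=(I+VA^{-1})A$ is then an isomorphism from $\Hcal^{\sigma+2}$ onto $\Hcal^\sigma$ for these $\sigma$. In particular, $\Hop+\lambda$ with domain $\Hcal^2$ is symmetric and maps onto $L^2$, so $\Hop$ is self-adjoint on this domain.

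\medskip\noindent\textbf{A Conserved Norm.} Let $M:=\lceil s/2\rceil$, so that $2M-2<s\leq r$. Taking $\sigma=0,2,\ldots,2M-2$ shows that $R:=(\Hop+\lambda)^{-M}$ is an isomorphism from $L^2$ onto $\Hcal^{2M}$. Both $R$ and $\Fop$ are functions of $\Hop$, so $\Fop^j=R\,\Fop^jR^{-1}$ on $\Hcal^{2M}$. Since $\Fop^j$ is unitary on $L^2$, its norm on $\Hcal^{2M}$ is at most
\[
\norm{R}_{L^2\to\Hcal^{2M}}\,\norm{R^{-1}}_{\Hcal^{2M}\to L^2}.
\]
By the previous step, this is bounded by a constant $C\geq1$ that depends only on the stated parameters. Interpolation gives the same bound on $\Hcal^s$.
\end{proof}

\end{document}
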